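\documentclass{amsart}
\usepackage{a4wide,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ut}{\underline{t}}
\newcommand{\erf}{\operatorname{erf}}
\renewcommand{\rho}{\varrho}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title[The Heaviside switch in consensus-based optimization]{The Heaviside switch in consensus-based optimization and its high-dimensional limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-based optimization; global optimization; curse of dimensionality; averaging; stochastic differential equations}
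\subjclass[2020]{90C26, 90C56, 60H10, 65C35}

\begin{document}

\begin{abstract}
The original consensus-based optimization (CBO) model multiplies the drift of each agent by a smoothed Heaviside function, which later work has mostly discarded. We show that in high dimension $d$ this switch holds the swarm on a sphere of self-selected radius, and that the consensus point follows an explicit descent equation for the average of the objective over a ball of that radius. The limit is proved for a general class of smooth nonconvex objectives, at a fixed weight parameter, for the stochastic system and its Euler--Maruyama scheme, with a number $N$ of agents nearly linear in $d$. Consequently, the unmodified algorithm minimizes the Ackley and Rastrigin functions, in any orthonormal frame, in time $O(d\log d)$ and with polynomially many evaluations. The squared error per coordinate is $d/N$, from above and from below, up to logarithms. Without the switch, the stochastic system with the same parameters makes no progress even with exponentially many agents.
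\end{abstract}

\maketitle

\section{Introduction}

Functions of many variables with many local minima are common in applications. When derivatives are unavailable, their minimization is often left to a metaheuristic such as simulated annealing \cite{KGV} or particle swarm optimization \cite{KE}. No method succeeds on all smooth objectives at a cost polynomial in the dimension \cite{NY}. A theory can still identify the structure that a given method exploits, and show that the cost is moderate when this structure is present.

\emph{Consensus-based optimization} (CBO) was introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM}. Its agents drift towards a weighted average $v$ of their positions, with weights $e^{-\alpha f}$, and diffuse in proportion to their distance from $v$. In the original model the drift of an agent at $x$ is multiplied by a smoothed Heaviside function $H(f(x)-f(v))$. The convergence results of \cite{PTTM} concern $H\equiv1$, while the experiments concern the full model. In dimension $d=20$, these located the minimizers of the Ackley and Rastrigin functions with 50 to 200 agents, although the authors expected the required number to grow exponentially with $d$.

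The subsequent theory has concentrated on $H\equiv1$. Consensus near the global minimizer was proved for well-prepared data in \cite{CCTT} and for general data in \cite{FKR}, and the discrete algorithm is treated in \cite{BRV1}. Variants with constant noise have been analyzed on infinite time horizons \cite{BDP,FHKM}. These results rest on the Laplace principle. The parameter $\alpha$ then has to grow with $d$, and the bounds on the number of agents are exponential in $\alpha$; see the discussions in \cite{BRV2,FHKM}. For the coordinatewise noise of \cite{CJLZ}, this difficulty is overcome in \cite{BRV2} for objectives that are additively separable in the coordinates used by the algorithm. Separability after a linear change of variables is considered in \cite{FR}. Where a switch is retained, as in \cite{MVN}, it is treated as a bounded factor in the drift. We know of no polynomial bound for the original isotropic model on either benchmark.

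On the other hand, it is well known that local averaging can remove oscillations from an objective. This idea underlies graduated optimization \cite{HLS} and the analysis of the Rastrigin function in \cite{MG}. It also enters the heuristic population sizing of evolution strategies in \cite{SB}. Gradient-like behavior of CBO was studied in \cite{RKGF}. Averaging requires a sampling width that remains large enough. In CBO the width is not prescribed, and for $H\equiv1$ the usual parameter condition makes it decay exponentially. We show that the switch regulates it, by a feedback that resembles Rechenberg's success rule \cite{Rech}.

This paper has two aims:
\begin{enumerate}
\item[(i)] Derive the limit $d\to\infty$ of the original particle system for general smooth objectives. The agents gather on a sphere around $v$, and on the time scale $d$ the point $v$ descends along the gradient of the ball average of $f$ (Theorem~\ref{thm:limit}).
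\item[(ii)] Deduce global convergence at polynomial cost (Theorems~\ref{thm:global} and~\ref{thm:bench}). On both benchmarks, for fixed parameters in an explicit range and $N\ge d\log^Cd$, we obtain
\[
 \frac1d|v_t-x_*|^2=\frac dN\,(\log d)^{O(1)}
\]
with high probability, from time $Cd\log d$ up to any polynomial time.
\end{enumerate}
The Laplace principle is not used. Any fixed $\alpha\ge0$ is allowed, including $\alpha=0$.

Section~\ref{sec:model} presents the model, explains the role of the switch and shows that the method fails without it. The high-dimensional limit and the convergence theorem are proved in Section~\ref{sec:limit}. Section~\ref{sec:bench} treats the benchmarks, and Section~\ref{sec:concl} concludes.

\section{The CBO Algorithm with Heaviside Switch}\label{sec:model}

Let $f,f_0\colon\rr^d\to\rr$ be locally Lipschitz, and let $W^1,\dots,W^N$ be independent Brownian motions in $\rr^d$. The agents evolve according to
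\begin{subequations}\label{eq:cbo}
\begin{align}
 dX^i_t&=-\lambda\,(X^i_{\ut}-v_{\ut})\,H\big(f(X^i_{\ut})-f_0(v_{\ut})\big)\,dt+\sqrt2\,\sigma\,|X^i_{\ut}-v_{\ut}|\,dW^i_t,\\
 v_t&=\frac{\sum_iX^i_t\,e^{-\alpha f(X^i_t)}}{\sum_ie^{-\alpha f(X^i_t)}} .
\end{align}
\end{subequations}
For step size $\Delta t=0$ we put $\ut=t$. For $\Delta t>0$ we put $\ut=\Delta t\lfloor t/\Delta t\rfloor$, which gives the interpolated Euler--Maruyama scheme. The coefficients are locally Lipschitz with linear growth, so the system is well posed. The model of \cite{PTTM} has $f_0=f$. We allow $f_0\neq f$ only to handle the conical tip of the Ackley function.

Except in Section~\ref{sec:noswitch}, the switch $H\in\mathcal C^2(\rr;[0,1])$ satisfies $H'>0$. The choice in \cite{PTTM} is
\[
 H^\epsilon(y)=\tfrac12+\tfrac12\erf(y/\epsilon).
\]
We choose the unit of time so that $\lambda=1$, and set
\begin{equation}\label{eq:s}
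 \sigma^2=s/d,\qquad s=H(\delta),
\end{equation}
where $\delta\in\rr$ is fixed. The system is unchanged if space is shifted, rotated or dilated and the objective is transformed accordingly. In Sections~\ref{sec:model} and~\ref{sec:limit} we use this to measure lengths in units of $\sqrt d$. The initial positions are independent with law $\mathcal N(x_0,r_0^2I_d/d)$, so the initial swarm has radius about $r_0$.

Write $g^i_t=f(X^i_t)-f_0(v_t)$ and $m_t=\frac1N\sum_iX^i_t$. Then
\begin{equation}\label{eq:mean}
 dm_t=b_{\ut}\,dt+dM_t,\qquad b_t=-\frac1N\sum\nolimits_iH(g^i_t)(X^i_t-v_t),
\end{equation}
where the martingale $M$ has covariance rate $\frac{2s}{dN}\big(\frac1N\sum_i|X^i_{\ut}-v_{\ut}|^2\big)I_d$.

The letters $c,C$ denote positive constants that depend only on the fixed parameters, and $d$ is always large. We write $A\lesssim B$ for $A\le(\log d)^CB$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $K$, it fails with probability at most $d^{-K}$ once $d\ge d_0(K)$, uniformly in the parameters that are not fixed. Polynomially many such events hold simultaneously w.o.p.

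\subsection{The role of the switch $H$}

We begin with a heuristic. Suppose that $v$ is frozen at a point $x$. By It\^o's formula, $\log|X^i_t-x|$ has drift $s(1-2/d)-H(f(X^i_t)-f_0(x))$ and noise of order $d^{-1/2}$. In high dimension, a Lipschitz function is nearly constant on a sphere, and nearly equal there to its ball average
\[
 f_r(x)=\frac1{|B_r(x)|}\int_{B_r(x)}f(y)\,dy .
\]
Every agent should therefore settle at the distance $r$ for which $f_r(x)-f_0(x)=\delta$. This distance is stable if $f_r(x)$ increases with $r$. These considerations lead to the following hypotheses.

\begin{assumption}\label{ass}
The data $H,\delta$, $\alpha\ge0$, $L\ge1$, $\kappa,R>0$, $0<r_-<r_0<r_+$ and $p\ge3$ do not depend on $d$. We have $d\le N\le d^p$ and $0\le\Delta t\le1/N$. The set $\D$ is a closed ball of radius $R$ that contains $B_\kappa(x_0)$.
\begin{enumerate}
\item[(A1)] On the $(r_++1)$-neighborhood of $\D$, the functions $f$, $\nabla f$ and $f_0$ are $L$-Lipschitz and $|f-f_0|\le L$.
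\item[(A2)] For $x\in\D$ and $r\in[r_-,r_+]$,
\[
 \partial_rf_r(x)\ge\kappa,\qquad f_{r_-}(x)-f_0(x)\le\delta-\kappa,\qquad f_{r_+}(x)-f_0(x)\ge\delta+\kappa .
\]
\item[(A3)] The function $\nu\colon\D\to[1/N,L]$ is $L$-Lipschitz. For $x\in\D$, $r\in[r_-,r_+]$ and $\Theta$ uniform on the unit sphere, the odd part $f^{\rm odd}=\frac12(f(x+r\Theta)-f(x-r\Theta))$ satisfies
\[
 |f^{\rm odd}|+|\partial_rf^{\rm odd}|\le\nu(x)\,d^{-1/2}\log^2d\qquad\text{w.o.p.}
\]
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (A3) is no restriction. By (A1) and fact (F1) below, it holds with $\nu\equiv1$. A smaller $\nu$ will give a smaller error for symmetric objectives.
\end{remark}

By (A2), for each $x\in\D$ there is a unique $r(x)\in[r_-+c,r_+-c]$ with
\begin{equation}\label{eq:radius}
 f_{r(x)}(x)-f_0(x)=\delta .
\end{equation}
The limit dynamics will be driven by the vector field
\begin{equation}\label{eq:field}
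 \V(x)=\frac{s\,\big(H'(\delta)+\alpha s\big)\,r^2}{s+H'(\delta)\,r\,\partial_rf_r(x)}\;\nabla f_r(x)\Big|_{r=r(x)} ,
\end{equation}
where the gradient is taken at fixed $r$. By (A1) and (A2), both $r(\cdot)$ and $\V$ are $C$-Lipschitz on $\D$, and the scalar factor in \eqref{eq:field} lies in $[c,C]$.

\subsection{Probabilistic tools}

Let $\Theta,\Theta^1,\dots,\Theta^N$ be independent and uniform on the unit sphere. We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $\psi$ is $1$-Lipschitz on the sphere, then $\mathbb P(|\psi(\Theta)-\E\psi(\Theta)|>u/\sqrt d)\le2e^{-cu^2}$ \cite[Theorem~5.1.4]{Ver}.
\item[(F2)] For $N\ge d$, we have $\|\frac1N\sum_i\Theta^i\otimes\Theta^i\|\le C/d$ with probability at least $1-2e^{-d}$ \cite[Theorems~3.4.6 and~4.6.1]{Ver}.
\item[(F3)] A sum of $N$ independent centered vectors of norm at most $1$ has norm greater than $u\sqrt N$ with probability at most $2e^{-u^2/2}$ \cite[Theorem~3.5]{Pin}.
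\end{enumerate}
For scalars $\Xi$ and $\Xi^i$, which may depend on the directions, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bessel}
 |\E[\Xi\,\Theta]|\le\frac{\|\Xi\|_{L^2}}{\sqrt d},\qquad \Big|\frac1N\sum\nolimits_i\Xi^i\Theta^i\Big|\le\frac{C\max_i|\Xi^i|}{\sqrt d},
\end{equation}
the second bound on the event in (F2). All our stability estimates come from the next lemma.

\begin{lemma}\label{lem:ito}
Let $V\ge0$ be an It\^o process with drift $\mu_t$ and quadratic variation rate $q_t$. Let $\gamma,\Gamma,T,\vartheta>0$ and $n\ge2$. Outside an event of probability at most $(1+n\gamma T)(1+\vartheta)^{-n}$, the following holds for every $t\le T$. If
\begin{equation}\label{eq:itohyp}
 \mu\le\gamma(\Gamma-V)\quad\text{and}\quad q\le\frac{\gamma}{2n}(V+\Gamma)^2\qquad\text{on }[0,t),
\end{equation}
then $V_t\le(1+\vartheta)(V_0e^{-\gamma t/2}+8\Gamma)$.
\end{lemma}

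\begin{proof}
Put $U_t=(V_t+\Gamma)/(V_0e^{-\gamma t/2}+8\Gamma)$, so that $U_0\le1$. Let $\tau\le T$ be the first time at which \eqref{eq:itohyp} fails or $U$ reaches $1+\vartheta$. Before $\tau$, the drift of $U$ is at most $\gamma(\frac14-\frac12U)$ and its quadratic variation rate is at most $\gamma U^2/(2n)$. The drift of $U^n$ is therefore at most $\frac{n\gamma}4U^{n-1}(1-U)\le n\gamma$. Thus $\E U_\tau^n\le1+n\gamma T$, and Markov's inequality concludes the proof.
\end{proof}

The conclusion holds w.o.p.\ if $\vartheta$ is fixed, $n\ge c\log^2d$ and $\gamma T$ is at most polynomial in $d$. We often check \eqref{eq:itohyp} by means of $(V+\Gamma)^2\ge4V\Gamma$. Recall also that It\^o's formula applies to the function $y\mapsto y_+^2$.

\subsection{The case $H\equiv1$}\label{sec:noswitch}

Without the switch, the usual condition for consensus reads $s<1$. We show that the swarm then collapses before it has moved in any given direction.

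\begin{proposition}\label{prop:noswitch}
Let $H\equiv1$, $\Delta t=0$ and $\sigma^2=s/d$. Assume one of the following.
\begin{enumerate}
\item[(a)] $s<1/2$, while $f$ and $\alpha\ge0$ are arbitrary and may depend on $d$.
\item[(b)] $s<1$, $\alpha$ is fixed, $N\ge d$, and on each ball around $x_0$ the function $f$ is Lipschitz uniformly in $d$.
\end{enumerate}
For every $\vartheta'>0$ there is $c>0$ such that, for any $x_*\in\rr^d$ and $N\le e^{cd}$, with probability at least $1-e^{-cd}$,
\[
 |v_t-x_*|\ge|x_0-x_*|-\vartheta'\qquad\text{for all }t\le e^{cd}.
\]
\end{proposition}

\begin{proof}
Put $\Pi=1$ in case (a). In case (b), fix $\Pi>0$ with $s(1+\Pi)<1$. Choose $Q<1$ and $\gamma\in(0,\frac12]$ with $s(1+\Pi)<(1-\gamma)Q$, and choose $K$ with $QK^2\ge2r_0^2$. Let $\vartheta>0$ be so small that $s(1+\Pi+3\vartheta)\le(1-\gamma)Q$ and $Q+\vartheta\le1$.

Let $y$ solve $\dot y=v-y$ with $y_0=x_0$, and let $\pi_j$ be the normalized weights. Then $Z^i=e^{\gamma t}(X^i-y)/K$ satisfies
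\[
 dZ^i=-(1-\gamma)Z^i\,dt+\sqrt2\,\sigma\,\Big|Z^i-\sum\nolimits_j\pi_jZ^j\Big|\,dW^i .
\]
Let $\mathbf n$ be a unit vector parallel to $x_*-x_0$. Stop when one of the processes
\[
 (|Z^i|^2-Q)_+,\qquad Z^i\cdot Z^j\quad(i\ne j),\qquad \mathbf n\cdot Z^i
\]
reaches modulus $\vartheta$. Until then $|Z^i|\le1$ and $|y-x_0|\le K/\gamma$, so all agents lie in a fixed ball around $x_0$. In case (b) this gives $\pi_j\le C/N$. Hence $\sum_j\pi_j^2\le\Pi$ in both cases, and
\[
 \Big|Z^i-\sum\nolimits_j\pi_jZ^j\Big|^2\le1+\Pi+3\vartheta .
\]
The drift of $|Z^i|^2$ is thus at most $-2(1-\gamma)(|Z^i|^2-Q)$. It follows that the square $V$ of each of the listed processes has drift at most $-V+C/d$ and quadratic variation rate at most $CV/d$. Moreover, $V_0\le\vartheta^2/8$ with probability at least $1-e^{-c\vartheta^2d}$. Lemma~\ref{lem:ito} with rate $1$, $\Gamma=\vartheta^2/32$ and $n=c\vartheta^2d$ gives
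\[
 V\le2(V_0+8\Gamma)\le\tfrac34\vartheta^2 .
\]
We take a union bound over the at most $3N^2$ processes. For $c=c(\vartheta)$ small, no stopping occurs before time $e^{cd}$, with probability at least $1-e^{-cd}$. On this event $|\mathbf n\cdot(v_t-y_t)|\le K\vartheta e^{-\gamma t}$, and so $|\mathbf n\cdot(v_t-x_0)|\le K\vartheta(1+1/\gamma)$. This is at most $\vartheta'$ for small $\vartheta$.
\end{proof}

\section{The High-Dimensional Limit}\label{sec:limit}

Assumption~\ref{ass} is in force throughout this section. Fix $\ell\in[\log^2d,\log^2d+1]$, an integer multiple of $\Delta t$ if $\Delta t>0$, and put
\[
 \eta=\ell/\sqrt d,\qquad s_j=s(1-j/d),\qquad I=[\log r_-,\log r_+].
\]
The agents relax in a time of order one, whereas their mean moves on the time scale $d$. As in Khasminskii's averaging method \cite{Kha}, we freeze the slow variable on time blocks. Blocks are also used for CBO with constant noise in \cite{BDP}. The difficulty here is that the drift of the mean is only of order $1/d$. It arises from a weak correlation between the radius and the direction of an agent, which we have to compute.

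\subsection{One agent around a frozen consensus point}\label{sec:ref}

Fix $x\in\D$. For $\rho\in I$ and $|\theta|=1$, define
\[
 g(\rho,\theta)=f(x+e^\rho\theta)-f_0(x),\qquad h(\rho,\theta)=\tfrac12\big(g(\rho,\theta)-g(\rho,-\theta)\big),\qquad F(\rho)=f_{e^\rho}(x)-f_0(x).
\]
These functions and their $\rho$-derivatives are bounded by $C$ and are $C$-Lipschitz. We have $F'\ge c$, and $F(\rho_*)=\delta$ for $\rho_*=\log r(x)$. Write $\nu=\nu(x)$. We call $\theta$ \emph{good} if, for all $\rho\in I$ and both signs,
\begin{equation}\label{eq:good}
 |g(\rho,\pm\theta)-F(\rho)|+|\partial_\rho g(\rho,\pm\theta)-F'(\rho)|\le C\eta,\qquad |h(\rho,\theta)|+|\partial_\rho h(\rho,\theta)|\le C\nu\eta .
\end{equation}

Let $P_\theta=I_d-\theta\otimes\theta$. The \emph{reference agent} is $\tilde Z=e^{\tilde\rho}\Theta$, where
\begin{equation}\label{eq:ref}
 d\Theta=-s_1\Theta\,dt+\sqrt2\,\sigma P_\Theta\,dW,\qquad
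 d\tilde\rho=\big(s_2-H(g(\tilde\rho,\Theta))\big)\,dt+\sqrt2\,\sigma\,\Theta\cdot dW .
\end{equation}
This is the equation of one agent in polar coordinates when $v\equiv x$. Inside $g$ and $e^{\tilde\rho}$ we replace $\tilde\rho$ by its projection onto $I$. This makes these quantities bounded, and by Lemma~\ref{lem:radius} the projection is w.o.p.\ inactive. We take $\Theta_0$ uniform, and $\Theta_0,\tilde\rho_0,W$ independent. We also require $|\tilde\rho_0-\bar\rho_0|\le\eta$ w.o.p., where $\bar\rho_0$ is either $\log r_0$ or $\rho_*$.

Since the drift of an agent is radial, the direction $\Theta$ does not depend on $f$. It is a stationary Brownian motion on the sphere, and
\begin{equation}\label{eq:eigen}
 \E[\Theta_t\,|\,\Theta_{t'}]=e^{-s_1(t-t')}\Theta_{t'},\qquad t'\le t .
\end{equation}
Let $\bar\rho$ solve $\dot{\bar\rho}=s-H(F(\bar\rho))$. It moves monotonically from $\bar\rho_0$ towards $\rho_*$, stays at distance at least $c$ from $\partial I$, and satisfies $|\bar\rho_t-\rho_*|\le Ce^{-ct}$. Put $\tilde g_t=g(\tilde\rho_t,\Theta_t)$ and $\bar g_t=F(\bar\rho_t)$.

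\begin{lemma}\label{lem:radius}
W.o.p., for all $t\le2\ell$, the direction $\Theta_t$ is good and $|\tilde\rho_t-\bar\rho_t|+|\tilde g_t-\bar g_t|\le C\eta$.
\end{lemma}

\begin{proof}
A uniform point of the unit ball has mean distance $1/(d+1)$ from the sphere. Hence the spherical means of $g$ and $\partial_\rho g$ differ from $F$ and $F'$ by $O(1/d)$. By (F1) and (A3), the bounds \eqref{eq:good} hold w.o.p.\ for each fixed $\rho$ and $t$. The coefficients of \eqref{eq:ref} are bounded. Thus, on a time grid of sufficiently small polynomial mesh, $(\tilde\rho,\Theta)$ varies w.o.p.\ by at most $d^{-p-2}$ in every cell. Since $\nu\ge d^{-p}$, a union bound over this grid and a grid in $I$ shows that $\Theta_t$ is good for all $t\le2\ell$.

As long as $\tilde\rho\in I$, the drift of $\tilde\rho-\bar\rho$ equals $H(F(\bar\rho))-H(F(\tilde\rho))+O(\eta)$. Hence $V=(\tilde\rho-\bar\rho)^2$ has drift at most $-cV+C\eta^2$ and quadratic variation rate at most $CV/d$. Lemma~\ref{lem:ito} with $\Gamma=C\eta^2$ and $n=c\ell^2$ gives $V\le C\eta^2$. In particular, $\tilde\rho$ does not leave $I$. The bound on $\tilde g$ follows from \eqref{eq:good}.
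\end{proof}

Let $w(y)=e^{-\alpha y}$. For $\varphi\in\{H,w\}$ we set
\[
 J^\varphi_t=\E\big[(\varphi(\tilde g_t)-\varphi(\bar g_t))\,\tilde Z_t\big].
\]
The next lemma is the central computation.

\begin{lemma}\label{lem:response}
For $t\le2\ell$ we have $|J_t^\varphi|\le C\ell\nu/d$. Let $r=r(x)$ and $\beta=H'(\delta)\,r\,\partial_rf_r(x)$. For $\ell\le t\le2\ell$,
\begin{equation}\label{eq:response}
 \Big|J^\varphi_t-\frac{\varphi'(\delta)}d\,\frac{s\,r^2}{s+\beta}\,\nabla f_r(x)\Big|\le C\ell^2\nu\,d^{-3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $(\Theta_0,W)$ by $(-\Theta_0,-W)$ turns $\Theta$ into $-\Theta$ and leaves $\int\Theta\cdot dW$ unchanged. Let $\rho^+=\tilde\rho$, and let $\rho^-$ be the radial process after this replacement. Put $g^\pm=g(\rho^\pm,\pm\Theta)$. Since $(\rho^-,-\Theta)$ has the same law as $(\rho^+,\Theta)$,
\[
 J^\varphi_t=\E[\Xi_t\Theta_t],\qquad 2\,\Xi=\big(\varphi(g^+)-\varphi(\bar g)\big)e^{\rho^+}-\big(\varphi(g^-)-\varphi(\bar g)\big)e^{\rho^-}.
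\]
We argue on the event of Lemma~\ref{lem:radius} for both copies. Its complement contributes a negligible amount, because we only take expectations of bounded quantities and $\nu\ge d^{-p}$.

Set $\zeta=\frac12(\rho^+-\rho^-)$ and $\chi=\frac12(g^+-g^-)$. The noise cancels in $\zeta$, and $\zeta_0=0$. Write
\[
 2\chi=g(\rho^+,\Theta)-g(\rho^-,\Theta)+2h(\rho^-,\Theta).
\]
The mean value theorem and \eqref{eq:good} give
\begin{equation}\label{eq:lin}
 \chi=\big(F'(\bar\rho)+O(\eta)\big)\zeta+h(\bar\rho,\Theta)+O(\nu\eta^2),\qquad
 \dot\zeta=-\big(H'(\bar g)+O(\eta)\big)\chi .
\end{equation}
Since $H'(\bar g)F'(\bar\rho)\ge c$ and $|h|\le C\nu\eta$, it follows that $|\zeta|+|\chi|\le C\nu\eta$. Consequently,
\begin{equation}\label{eq:Xi}
 \Xi=\tfrac12\big(\varphi(g^+)-\varphi(g^-)\big)e^{\rho^+}+\tfrac12\big(\varphi(g^-)-\varphi(\bar g)\big)\big(e^{\rho^+}-e^{\rho^-}\big)=\varphi'(\bar g)\,e^{\bar\rho}\chi+O(\nu\eta^2).
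\end{equation}
Together with \eqref{eq:bessel}, this proves the first assertion.

For $t\ge\ell/2$ we have $|\bar\rho_t-\rho_*|\le\eta$. Put $h_t=h(\rho_*,\Theta_t)$ and note that $\beta=H'(\delta)F'(\rho_*)$. Then \eqref{eq:lin} becomes
\[
 \chi=F'(\rho_*)\zeta+h_t+O(\nu\eta^2),\qquad \dot\zeta=-\beta\zeta-H'(\delta)h_t+O(\nu\eta^2).
\]
For $t\ge\ell$, the contribution of $[0,\ell/2]$ is damped by a factor $e^{-c\ell}\le\eta$. Hence
\begin{equation}\label{eq:chi}
 \chi_t=h_t-\beta\int_0^te^{-\beta(t-t')}h_{t'}\,dt'+O(\nu\eta^2).
\end{equation}
By the divergence theorem, as in \cite{FKM},
\[
 \E[h_t\Theta_t]=\E[f(x+r\Theta_t)\Theta_t]=\frac rd\,\nabla f_r(x).
\]
In particular, $|\nabla f_r(x)|\le C\ell\nu$ by \eqref{eq:bessel}. We multiply \eqref{eq:chi} by $\Theta_t$ and take expectations, using \eqref{eq:eigen} for the integral and \eqref{eq:bessel} for the remainder. This gives
\[
 \E[\chi_t\Theta_t]=\Big(1-\frac\beta{\beta+s_1}\Big)\frac rd\,\nabla f_r(x)+O\big(\nu\eta^2/\sqrt d\big).
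\]
Since $s_1=s+O(1/d)$, the bound \eqref{eq:response} follows from \eqref{eq:Xi} and \eqref{eq:bessel}.
\end{proof}

Now consider $N$ independent reference agents. W.o.p., for all $t\le2\ell$, the bound in (F2) holds for $\Theta^1_t,\dots,\Theta^N_t$, and
\begin{equation}\label{eq:lln}
 \Big|\frac1N\sum\nolimits_i\big(\varphi(\tilde g^i_t)-\varphi(\bar g_t)\big)\tilde Z^i_t-J^\varphi_t\Big|\le\frac{C\ell^2}{\sqrt{dN}} .
\end{equation}
Indeed, the summands are w.o.p.\ bounded by $C\eta$. Truncating them at this level changes their mean negligibly, so (F3) with $u=\ell$ gives \eqref{eq:lln} at each fixed time. The grid from the proof of Lemma~\ref{lem:radius} extends both bounds to all times.

Finally, we show that the reference agent attracts every agent whose consensus point stays close to $x$.

\begin{lemma}\label{lem:couple}
Let $0<\xi\le d^{-1/4}$, and let $u,u'$ be progressively measurable with values in $\rr^d$ and $\rr$. Suppose that
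\[
 dZ=-H\big(f(x+Z)-f_0(x)+u'\big)(Z+u)\,dt+\sqrt2\,\sigma\,|Z+u|\,dW,
\]
with the same $W$ as in \eqref{eq:ref}. W.o.p.\ the following holds for every $t\le2\ell$. If $\log|Z|\in I$ and $|u|+|u'|\le\xi$ on $[0,t)$, then
\[
 |Z_t-\tilde Z_t|\le C\big(\xi+e^{-ct}|Z_0-\tilde Z_0|\big).
\]
\end{lemma}

\begin{proof}
Write $Z=e^\rho\theta$ and $A=|Z+u|/|Z|=1+O(\xi)$. By It\^o's formula,
\[
 d\theta=\big(-s_1\theta+O(\xi)\big)dt+\sqrt2\,\sigma AP_\theta\,dW,\qquad
 d\rho=\big(s_2-H(g(\rho,\theta))+O(\xi)\big)dt+\sqrt2\,\sigma A\,\theta\cdot dW .
\]
Put $V_1=|\theta-\Theta|^2$ and $V_2=(\rho-\tilde\rho)^2$. The squared Frobenius norm of $P_\theta-P_\Theta$ is at most $2V_1$. Hence $AP_\theta-P_\Theta$ has squared Frobenius norm at most $C(V_1+d\xi^2)$, and squared operator norm at most $C(V_1+\xi^2)$. Since $\sigma^2=s/d$, the drift of $V_1$ is at most
\[
 -2s_1V_1+C\xi\sqrt{V_1}+C\big(V_1/d+\xi^2\big)\le-sV_1+C\xi^2 .
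\]
On the event of Lemma~\ref{lem:radius}, the function $H(g(\cdot,\Theta))$ has derivative at least $c$ on $I$. Also $|g(\rho,\theta)-g(\rho,\Theta)|\le C\sqrt{V_1}$. The drift of $V_2$ is therefore at most $-cV_2+C(V_1+\xi^2)$. The quadratic variation rate of $V_j$ is at most $CV_j(V_1+\xi^2)/d$ for $j=1,2$.

For a small constant $c'>0$, the process $V=V_1+c'V_2$ thus satisfies \eqref{eq:itohyp} with $\gamma=c$, $\Gamma=C\xi^2$ and $n=cd$. As $V$ is comparable to $|Z-\tilde Z|^2$, Lemma~\ref{lem:ito} gives the claim.
\end{proof}

\subsection{The particle system}

Let $T_*$ be the minimum of $d^p$ and the exit time of $m_t$ from $\D$.

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass}, the following holds w.o.p. For $t\le\ell$ we have $|m_t-x_0|+|v_t-x_0|\lesssim d^{-1/2}$. For $\ell\le t\le T_*$,
\begin{align}
 \max_i\big|\,|X^i_t-m_t|-r(m_t)\big|&\lesssim\frac1{\sqrt d},\qquad |v_t-m_t|\lesssim\frac{\nu(m_t)}d+\frac1{\sqrt{dN}},\label{eq:shell}\\
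 \Big|b_{\ut}+\frac1d\,\V(m_t)\Big|&\lesssim\frac1d\Big(\frac{\nu(m_t)}{\sqrt d}+\sqrt{\frac dN}\Big).\label{eq:drift}
\end{align}
\end{theorem}

\begin{proof}
Let $t_k=k\ell$, and let $x_k=m_{t_k}$ for $k\ge1$. We consider the overlapping blocks $[t_k,t_k+2\ell]$ for as long as $x_0,\dots,x_k\in\D$ and $t_k\le d^p$. Put
\[
 \nu_k=\nu(x_k),\qquad \xi_k=\nu_k/d+N^{-1/2}\le Cd^{-1/2}.
\]
In block $k$ we attach to each agent a reference agent $\tilde Z^i$ with center $x_k$, started at time $t_k$ and driven by $W^i$. For $k=0$ it starts from $X^i_0-x_0$, with $\bar\rho_0=\log r_0$. For $k\ge1$ it starts at radius $r(x_k)$, in a new independent uniform direction. Conditionally on the past before $t_k$ (on nothing if $k=0$), these are independent copies of the process of Section~\ref{sec:ref}. There are polynomially many blocks and agents, so all statements of that section hold for all of them simultaneously w.o.p.

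Let $\tau_k\le t_k+2\ell$ be the first time from $t_k$ on at which one of the bounds
\begin{equation}\label{eq:stop}
 |m_t-x_k|+|v_t-x_k|+\max_i|X^i_t-X^i_{\ut}|\le\ell^3\xi_k,\qquad r_-\le|X^i_t-x_k|\le r_+\quad(1\le i\le N)
\end{equation}
fails. We shall prove that none of them fails, so that $\tau_k=t_k+2\ell$.

\emph{Step 1: estimates up to $\tau_k$.} Before $\tau_k$, the process $Z=X^i-x_k$ has the form required in Lemma~\ref{lem:couple}, with $\xi=C\ell^3\xi_k$ and
\[
 u=X^i_{\ut}-X^i_t+x_k-v_{\ut},\qquad u'=f(X^i_{\ut})-f(X^i_t)+f_0(x_k)-f_0(v_{\ut}).
\]
Put $t_0^+=0$, and $t_k^+=t_k+\ell$ for $k\ge1$. Since $e^{-c\ell}\le\xi_k$, we obtain
\begin{equation}\label{eq:close}
 |X^i_t-x_k-\tilde Z^i_t|+|g^i_t-\tilde g^i_t|\le C\ell^3\xi_k\qquad\text{for }t_k^+\le t\le\tau_k .
\end{equation}
For such $t$ and $\varphi\in\{H,w\}$, let $S^\varphi=\frac1N\sum_i\varphi(g^i)(X^i-m)$. As $\sum_i(X^i-m)=0$,
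\begin{align*}
 S^\varphi&=\frac1N\sum\nolimits_i\big(\varphi(\tilde g^i)-\varphi(\bar g)\big)\tilde Z^i+\frac1N\sum\nolimits_i\big(\varphi(g^i)-\varphi(\tilde g^i)\big)\tilde Z^i\\
 &\qquad+\frac1N\sum\nolimits_i\big(\varphi(g^i)-\varphi(\bar g)\big)(X^i-m-\tilde Z^i).
\end{align*}
The first sum is controlled by \eqref{eq:lln}. The second is at most $C\ell^3\xi_k/\sqrt d$ by \eqref{eq:bessel}. The third is at most $C(\eta+\ell^3\xi_k)\ell^3\xi_k$. Therefore
\begin{equation}\label{eq:S}
 |S^\varphi-J^\varphi|\le C\ell^6\xi_k/\sqrt d .
\end{equation}
The definitions of $v$ and $b$ give the identities
\begin{equation}\label{eq:vb}
 v-m=\frac{S^w}{\frac1N\sum_iw(g^i)},\qquad b=-S^H+\Big(\frac1N\sum\nolimits_iH(g^i)\Big)(v-m).
\end{equation}
By Lemmas~\ref{lem:radius} and~\ref{lem:response}, we conclude that on $[t_k^+,\tau_k]$
\begin{equation}\label{eq:apriori}
 |b|+|v-m|\le C\ell\xi_k,\qquad r_-+c\le|X^i-x_k|\le r_+-c .
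\end{equation}

\emph{Step 2: induction over the blocks.} At time $0$ we have $|m_0-x_0|\le CN^{-1/2}$ w.o.p. Also
\[
 v_0-x_0=\sum\nolimits_iw(\tilde g^i_0)\tilde Z^i_0\Big/\sum\nolimits_iw(\tilde g^i_0),
\]
and this has norm at most $C\ell\xi_0$ by \eqref{eq:lln} and Lemma~\ref{lem:response}. Hence $\tau_0>0$, and \eqref{eq:apriori} holds on $[0,\tau_0]$.

Now let $k\ge1$, and suppose that $\tau_{k-1}=t_{k-1}+2\ell$. Then $|x_k-x_{k-1}|\le\ell^3\xi_{k-1}$. Since $\nu$ is Lipschitz, this implies $\xi_{k-1}\le2\xi_k$. The bounds \eqref{eq:apriori} for block $k-1$ therefore yield the same bounds for block $k$ on $[t_k,t_k+\ell]$, with other constants. On the rest of $[t_k,\tau_k]$ they hold by Step~1. The constants do not accumulate, because Step~1 does not use the induction hypothesis.

Thus, for every $k$, \eqref{eq:apriori} holds on all of $[t_k,\tau_k]$. On this interval, each coordinate of $M$ has quadratic variation at most $C\ell/(dN)$. By the exponential martingale inequality, $|M_t-M_{t_k}|\le C\ell N^{-1/2}$ w.o.p. Then \eqref{eq:mean} gives
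\[
 |m_t-x_k|+|v_t-x_k|\le C\ell^2\xi_k .
\]
W.o.p.\ we also have $\sigma|W^i_t-W^i_{t'}|\le CN^{-1/2}$ whenever $|t-t'|\le1/N$ and $t,t'\le2d^p$. Hence $|X^i_t-X^i_{\ut}|\le CN^{-1/2}$ throughout every time step that begins in $[t_k,\tau_k]$. All bounds in \eqref{eq:stop} thus hold with a margin up to $\tau_k$. By continuity, $\tau_k=t_k+2\ell$.

\emph{Step 3: the drift.} The assertion for $t\le\ell$ is contained in \eqref{eq:stop} for $k=0$. On $[t_k+\ell,t_k+2\ell]$ we have $|g^i-\delta|\lesssim d^{-1/2}$. Recall that $H(\delta)=s$ and $w'/w=-\alpha$. From \eqref{eq:response}, \eqref{eq:S} and \eqref{eq:vb} we obtain
\[
 \Big|b+\frac1d\,\V(x_k)\Big|\lesssim\frac{\xi_k}{\sqrt d}=\frac{\nu_k}{d^{3/2}}+\frac1{\sqrt{dN}},\qquad |v-m|\lesssim\frac{\nu_k}d+\frac1{\sqrt{dN}} .
\]
Lemma~\ref{lem:radius} and \eqref{eq:close} give $\big||X^i-x_k|-r(x_k)\big|\lesssim d^{-1/2}$. Since $r$, $\V$ and $\nu$ are Lipschitz and $|m_t-x_k|\le\ell^3\xi_k$, we may replace $x_k$ by $m_t$ within the stated errors. The intervals $[t_k+\ell,t_k+2\ell)$ cover $[\ell,T_*]$, and each contains $\ut$ together with $t$. This proves \eqref{eq:shell} and \eqref{eq:drift}.
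\end{proof}

\begin{corollary}\label{cor:ode}
Fix $T>0$. Suppose that the solution of
\[
 \dot y=-\V(y),\qquad y(0)=x_0,
\]
stays at distance at least $\kappa$ from $\partial\D$ on $[0,T]$. There is a constant $C$ such that, for $N\ge d\log^Cd$, w.o.p.
\[
 \sup_{t\le Td}|v_t-y(t/d)|\lesssim d^{-1/2}+\sqrt{d/N}.
\]
\end{corollary}

\begin{proof}
The exponential martingale inequality gives $|M_t|\lesssim\sqrt{d/N}$ for $t\le\min(Td,T_*)$. We insert \eqref{eq:drift} into \eqref{eq:mean} and apply Gronwall's lemma in the variable $t/d$. This proves the bound for $m_t$ up to that time. The bound is less than $\kappa$, so $T_*>Td$. Now use \eqref{eq:shell}.
\end{proof}

\begin{remark}
The swarm forms no consensus on this time range. Its radius stays above $r_-$, and for this reason it does not resolve small local minima. The switch also provides descent by itself, through the term $H'(\delta)$ in \eqref{eq:field}.
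\end{remark}

\subsection{Convergence towards the global minimizer}

We now assume that averaging removes the local minima. Nothing beyond (A1) and (A2) is required of $f$ on small scales.

\begin{theorem}\label{thm:global}
In addition to Assumption~\ref{ass}, let $\D$ have center $x_*$, and suppose that
\begin{equation}\label{eq:coercive}
 (x-x_*)\cdot\nabla f_r(x)\ge\kappa|x-x_*|^2\qquad\text{for }x\in\D,\ r\in[r_-,r_+].
\end{equation}
There are constants $c,C$ such that, for $N\ge d\log^Cd$, w.o.p.
\[
 |v_t-x_*|\le Ce^{-ct/d}+(\log d)^C\Big(\frac{\nu(x_*)}{\sqrt d}+\sqrt{\frac dN}\Big)\qquad\text{for all }t\le d^p .
\]
If $\nu(x_*)\le d/\sqrt N$, then w.o.p.\ also $|v_t-x_*|\ge(\log d)^{-C}\sqrt{d/N}$ for all $d\le t\le d^p$.
\end{theorem}

\begin{proof}
Let $V=|m-x_*|^2$ and $E=\nu(x_*)/\sqrt d+\sqrt{d/N}$. By \eqref{eq:mean} and \eqref{eq:shell}, on $[\ell,T_*]$ the process $V$ has quadratic variation rate at most $CV/(dN)$, and its drift $\mu$ satisfies
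\begin{equation}\label{eq:mu}
 c/N\le\mu-2(m-x_*)\cdot b_{\ut}\le C/N .
\end{equation}
Let $\Lambda\ge\ell$ be a sufficiently large power of $\log d$. From \eqref{eq:drift}, \eqref{eq:coercive} and $\nu(m)\le\nu(x_*)+L\sqrt V$ we get
\[
 \mu\le\frac2d\Big(-cV+\Lambda\sqrt V\big(\sqrt{V/d}+E\big)\Big)+\frac CN\le\frac cd\,(\Gamma-V),\qquad \Gamma=C\Lambda^2E^2 .
\]
Since $\Gamma\ge d/N$, Lemma~\ref{lem:ito} applies from time $\ell$ on, with $\gamma=c/d$ and $n=cd$. For fixed $\vartheta>0$ it gives, w.o.p.,
\[
 V_t\le(1+\vartheta)\big(V_\ell\,e^{-c(t-\ell)/d}+8\Gamma\big),\qquad \ell\le t\le T_* .
\]
Here $V_\ell\le(R-\kappa/2)^2$, and $\Gamma\to0$ by the condition on $N$. For small $\vartheta$, the mean therefore does not reach $\partial\D$, and $T_*=d^p$. The upper bound now follows from \eqref{eq:shell}.

For the lower bound, note that \eqref{eq:coercive} forces $\nabla f_r(x_*)=0$. Hence $|\V(m)|\le C\sqrt V$. As $E\le2\sqrt{d/N}$ in this case, \eqref{eq:drift} gives
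\[
 |b_{\ut}|\le\frac\Lambda d\Big(\sqrt V+\sqrt{d/N}\Big).
\]
Put $V^\circ=\Lambda^{-4}d/N$. When $V\le V^\circ$, we have $|(m-x_*)\cdot b_{\ut}|\le2/(\Lambda N)$, and so $\mu\ge c/N$ by \eqref{eq:mu}. Let $\hat V=(1-V/V^\circ)_+^2$ and $\gamma=c/(NV^\circ)=c\Lambda^4/d$. Then $\hat V$ has drift at most $\gamma(C/d-\hat V)$ and quadratic variation rate at most $C\gamma\hat V/d$. Lemma~\ref{lem:ito} with $\Gamma=1/100$, $\vartheta=1$ and $n=cd$ gives $\hat V_t\le1/4$ for $d\le t\le d^p$. This means that $V_t\ge V^\circ/2$. Finally, $|v-m|\lesssim\sqrt V/d+N^{-1/2}$ by \eqref{eq:shell}, so $|v-m|\le\sqrt V/2$.
\end{proof}

\section{The Ackley and Rastrigin Benchmarks}\label{sec:bench}

We return to the original unit of length. The test functions of \cite{PTTM} are shifts of
\begin{align*}
 f_A(x)&=-20\exp\Big(-\frac{0.2}{\sqrt d}|x|\Big)-\exp\Big(\frac1d\sum\nolimits_j\cos2\pi x_j\Big)+20+e,\\
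 f_R(x)&=\frac1d\sum\nolimits_j\big(x_j^2-10\cos2\pi x_j+10\big).
\end{align*}
Both have their global minimum at the origin and exponentially many local minima.

\begin{theorem}\label{thm:bench}
Fix $\epsilon>0$, $s\in(\frac12,1)$, $\alpha\ge0$, $r_0>1$, $B\ge0$ and $p\ge3$. Put $\delta=\epsilon\,\erf^{-1}(2s-1)$. Let $Q$ be any orthogonal matrix, and let either
\begin{enumerate}
\item[(a)] $f(x)=f_R(Q(x-x_*))$ and $\delta\ge12$, or
\item[(b)] $f(x)=f_A(Q(x-x_*))$ and $6\le\delta\le20e^{-B/5}-1$.
\end{enumerate}
Consider \eqref{eq:cbo} with $f_0=f$, $H=H^\epsilon$, $\lambda=1$, $\sigma^2=s/d$ and $0\le\Delta t\le1/N$. Let the initial positions be independent with law $\mathcal N(x_0,r_0^2I_d)$, where $|x_0-x_*|\le B\sqrt d$. There is a constant $C$ such that, for $d\log^Cd\le N\le d^p$, w.o.p.
\[
 \frac1{\log^Cd}\,\frac dN\;\le\;\frac1d|v_t-x_*|^2\;\le\;\log^Cd\;\frac dN\qquad\text{for all }Cd\log d\le t\le d^p .
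\]
\end{theorem}

\begin{proof}
In the variable $z=Q(x-x_*)/\sqrt d$, the objective is $\Psi(|z|^2,\psi(z))$. Here $\psi(z)=\frac1d\sum_j\cos(2\pi\sqrt d\,z_j)$, and
\[
 \Psi(q,\psi)=q+10(1-\psi)\qquad\text{or}\qquad\Psi(q,\psi)=20+e-20e^{-\sqrt q/5}-e^\psi .
\]
We let $f_0$ be this objective. In case (a) we take $f=f_0$. In case (b) we obtain $f$ by modifying $\Psi$ on $\{q<1/4\}$ so that it becomes smooth. We have $|\psi|\le1$, $|\nabla\psi|\le2\pi$ and $\|\nabla^2\psi\|\le4\pi^2$. Hence (A1) holds on every fixed ball. Let $\D=\{|z|\le R\}$ and $r_-=1$, where $R>B$ and $r_+>r_0$ are chosen below. Write $\Psi_1,\Psi_2$ for the partial derivatives of $\Psi$.

\emph{Step 1: odd parts.} Let $z\in\D$ and $r\in[1,r_+]$, and let $U$ be uniform on the unit sphere or in the unit ball. Consider
\[
 q=|z+rU|^2,\qquad \psi=\psi(z+rU),\qquad \partial_rq,\qquad\partial_r\psi .
\]
These are bounded, $C$-Lipschitz functions of $U$. With $\hat z_j=2\pi\sqrt d\,z_j$ and $\hat u_j=2\pi r\sqrt d\,U_j$, the odd parts in $U$ of $q$ and $\psi$ are
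\[
 2r\,z\cdot U\qquad\text{and}\qquad-\frac1d\sum\nolimits_j\sin\hat z_j\sin\hat u_j .
\]
Condition on $|U_1|,\dots,|U_d|$. Then these two expressions and their $r$-derivatives are sums of independent signs, with $j$th coefficient at most $C|z_j||U_j|$. Their $L^2$ norms are thus at most $C|z|/\sqrt d$. W.o.p.\ we have $\max_j|U_j|\le d^{-1/2}\log^{2/3}d$, so by Hoeffding's inequality all four are w.o.p.\ at most $C|z|d^{-1/2}\log^{4/3}d$. Since $\Psi$ is smooth, (A3) holds with
\[
 \nu(z)=|z|+1/N .
\]

\emph{Step 2: ball averages.} Let $U$ be uniform in the ball. By (F1), the four quantities above have variance $O(1/d)$. Put $\phi_d(r)=\E\cos\hat u_1$, so that $\E\psi(z+rU)=\phi_d(r)\psi(z)$. The variable $\sqrt d\,U_1$ converges in law to a standard Gaussian and has bounded second moment. Hence $\phi_d\to\phi(r)=e^{-2\pi^2r^2}$ in $\mathcal C^1$ on compact sets. Set
\[
 \mathbf p=\big(|z|^2+r^2,\ \phi(r)\psi(z)\big),\qquad G=\Psi_1(\mathbf p)-2\pi^2\phi(r)\,|\Psi_2(\mathbf p)| .
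\]
Uniformly in $z$ and $r$, we obtain
\begin{equation}\label{eq:avg}
 f_r(z)=\Psi(\mathbf p)+o(1),\qquad \partial_rf_r(z)=\E[\Psi_1\partial_rq+\Psi_2\partial_r\psi]\ge2rG-o(1),
\end{equation}
where $\Psi_1,\Psi_2$ inside an expectation are evaluated at $(q,\psi)$. Similarly,
\begin{align*}
 z\cdot\nabla f_r(z)&=2|z|^2\,\E\Psi_1-\frac{2\pi}{\sqrt d}\sum\nolimits_jz_j\sin\hat z_j\,\E[\Psi_2\cos\hat u_j]\\
 &\qquad+\E\Big[\Psi_1\,2r\,z\cdot U-\Psi_2\,\frac{2\pi}{\sqrt d}\sum\nolimits_jz_j\cos\hat z_j\sin\hat u_j\Big].
\end{align*}
In the second line, $\Psi_1$ and $\Psi_2$ multiply odd functions of $U$ whose $L^2$ norm is at most $C|z|/\sqrt d$. Only the odd parts of $\Psi_1,\Psi_2$ contribute, and by Step~1 they obey the same bound. This line is therefore $O(|z|^2/d)$. In the first line we use
\[
 \E[\Psi_2\cos\hat u_j]=\Psi_2(\mathbf p)\phi(r)+o(1),\qquad \frac{2\pi}{\sqrt d}\,|z_j\sin\hat z_j|\le4\pi^2z_j^2 .
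\]
It follows that
\begin{equation}\label{eq:avg2}
 z\cdot\nabla f_r(z)\ge\big(2G-o(1)\big)|z|^2 .
\end{equation}
By \eqref{eq:avg} and \eqref{eq:avg2}, conditions (A2) and \eqref{eq:coercive} hold once we show two things. First, $G\ge c$. Second, $\Psi(\mathbf p)-f_0(z)$ is at most $\delta-c$ for $r=1$ and at least $\delta+c$ for $r=r_+$.

\emph{Step 3: the two functions.} In case (a), take $R=B+1$. Then $G\ge1-20\pi^2e^{-2\pi^2}>1/2$, and
\[
 \Psi(\mathbf p)-f_0(z)=r^2+10\big(1-\phi(r)\big)\psi(z)\in[r^2-10,\,r^2+10].
\]
Since $\delta\ge12$, any sufficiently large $r_+$ will do.

In case (b), the condition on $\delta$ implies $B<5.3$. Choose $R\in(B,6)$ with $20e^{-R/5}\ge\delta+0.9$. For $r\ge1$,
\[
 G\ge\frac{2e^{-(r+6)/5}}{r+6}-2\pi^2e^{1-2\pi^2r^2}>0 .
\]
Indeed, the ratio of the two terms increases with $r$, and at $r=1$ they are greater than $0.07$ and less than $10^{-6}$, respectively. Furthermore,
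\[
 \Psi(\mathbf p)-f_0(z)=20\Big(e^{-|z|/5}-e^{-\sqrt{|z|^2+r^2}/5}\Big)+e^{\psi(z)}-e^{\phi(r)\psi(z)} .
\]
At $r=1$ this is at most $20(1-e^{-1/5})+1.72<5.4$. As $r\to\infty$, it converges uniformly to a limit that is at least $20e^{-R/5}+e^{-1}-1>\delta+0.2$. Again, any sufficiently large $r_+$ will do.

Theorem~\ref{thm:global} now applies with $\nu(0)=1/N$. It gives both bounds, because $|z|^2=\frac1d|x-x_*|^2$ and $e^{-ct/d}\le d^{-p}$ for $t\ge Cd\log d$.

It remains to remove the modification in case (b). The modified and the original systems coincide until some agent enters $\{|z|\le1/2\}$. In each block of the proof of Theorem~\ref{thm:limit}, (F1) and a time grid show that w.o.p.\ $x_k\cdot\Theta^i_t=o(1)$ for all $i$ and $t$. By \eqref{eq:close},
\[
 |X^i_t|^2=|x_k|^2+|\tilde Z^i_t|^2+o(1)\ge1-o(1)
\]
on the intervals $[t_k^+,\tau_k]$, which cover $[0,d^p]$. So w.o.p.\ no agent enters that ball.
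\end{proof}

\begin{remark}
A run is called successful in \cite{PTTM} if $\|v_t-x_*\|_\infty<1/4$. By Theorem~\ref{thm:bench}, this happens w.o.p.\ for $N=\lceil d^2\log^{C+1}d\rceil$. With $\Delta t=1/N$, the scheme then uses $O(N^2d\log d)=d^5(\log d)^{O(1)}$ function evaluations. One choice of parameters serves both benchmarks for all $B\le2$, which covers the shifts in \cite{PTTM}: take $\epsilon=\delta=12$, that is, $s\approx0.92$. If the switch is removed and $s,\alpha$ are kept, Proposition~\ref{prop:noswitch}(b) shows that the stochastic system fails for all $d\le N\le e^{cd}$ whenever $|x_0-x_*|/\sqrt d$ is bounded away from zero.
\end{remark}

\begin{remark}
Separability in some frame is not needed either. In the units of Section~\ref{sec:limit}, let
\[
 f(z)=z\cdot Az+\frac1d\sum\nolimits_ja_j\big(1-\cos(2\pi\sqrt d\,k_j\cdot z)\big),
\]
with any finite number of terms. Assume that $I_d\le A\le L'I_d$, $a_j\ge0$, $1\le|k_j|\le L'$ and $\sum_ja_j\,k_j\otimes k_j\le L'I_d$. Averaging over a ball adds $r^2\operatorname{tr}A/(d+2)$ and multiplies the $j$th cosine by $\phi_d(r|k_j|)$. Hence Assumption~\ref{ass} and \eqref{eq:coercive} hold with $\nu\equiv1$ and $x_*=0$, once $r_0$ and $\delta$ are large in terms of $L'$. Theorem~\ref{thm:global} then gives convergence to the global minimizer, however large the curvature of the oscillating part is compared with that of the convex part.
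\end{remark}

\section{Conclusion}\label{sec:concl}

In high dimension, the Heaviside switch of the original CBO model regulates the width of the swarm. It turns the method into a descent scheme for a locally averaged objective, with the averaging radius \eqref{eq:radius} selected by the dynamics. This gives global convergence on the Ackley and Rastrigin functions with a nearly linear number of agents, an error rate that is sharp up to logarithms, and a polynomial number of evaluations.

The results are asymptotic in $d$ and assume Gaussian initial data. They make no claim about the particular runs with $\sigma=5$ in \cite{PTTM}, which lie outside the range \eqref{eq:s}. For a general objective, the method follows the averaged function, whose minimizer need not be that of $f$. It remains open whether a slowly decreasing threshold $\delta$ removes this bias, and whether the step size can be chosen independently of $N$.

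\end{document}
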